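# Classical Models of Matrix Multiplicative Weights in Quantum Zero-Sum Games: Representations & Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Multiplicative Weights Update (MMWU) and quantum replicator dynamics reduce to their classical counterparts when all matrices commute. We ask whether they are still classical when the matrices do not commute, provided the classical learners may use other action sets. We show that they are: the quantum dynamics are exactly the classical dynamics of four agents on a cycle of zero-sum and coordination games. In the $n$-dimensional swap game, this multiplies the range of payoffs by $n$, which is optimal within a factor of two. The coordination games cannot be avoided, since a zero-sum classical model exists only if the quantum game is a classical game in rotated bases. Finally, for $n\ge3$, the step-size that a single multiplicative weights learner needs to track MMWU to accuracy $\epsilon$ is $\Theta(n^2/\epsilon)$ times that of MMWU.

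## 1 Introduction

Learning in zero-sum games need not settle at a Nash equilibrium. When a fully mixed equilibrium exists, replicator dynamics conserve a sum of Kullback–Leibler divergences and are Poincaré recurrent. This holds both for two players and on networks [PS14, MPP18].

In quantum games, strategies are density matrices, and MMWU takes the place of Multiplicative Weights Update (MWU) [TRW05, JW09]. Jain, Piliouras and Sim [JPS22] proved a conservation law and recurrence for its continuous limit. They recover the classical replicator equation under a commutativity assumption, and explain why that derivation fails in general. Lotidis, Mertikopoulos and Bambos [LMB23] later separated the motion of the eigenvalues, which has a classical form, from that of the eigenvectors, which does not.

These comparisons match an $n$-dimensional quantum player with a classical player who has $n$ actions. A hidden-variable description is under no such constraint. Moreover, the simulations of [JPS22] use classical games in rotated bases, where only the initial states can fail to commute with the payoffs. This suggests a question:

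> *Are quantum replicator dynamics the ordinary replicator dynamics of some other, classical, game? If so, can that game be zero-sum?*

**Contributions.** We first show that each MMWU iterate is the difference of the mean actions of two MWU learners, and that quantum relative entropy is the corresponding difference of KL divergences (Theorem 1). This is a short consequence of Kirillov's character formula. It gives an exact classical model of the dynamics in every quantum zero-sum game (Theorem 3).

Most of our work goes into showing that this picture cannot be simplified.

- A single learner can only approximate MMWU, and the least step-size ratio for accuracy $\epsilon$ is $\Theta(n^2/\epsilon)$ (Theorem 2).
- Every exact model of the swap game has payoffs exponentially large in the number of qubits. Ours is optimal among linear models, and within a factor of two among all models (Theorem 3).
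- Only rotated classical games admit zero-sum models, and only commuting dynamics admit models with finitely many actions. Quantum Matching Pennies has a zero-sum model from every full-rank initial state (Theorem 4).

The negative results on models allow any finite number of agents and assume no regularity of the encoding of quantum states.

## 2 Preliminaries and Definitions

### 2.1 Quantum Game Theory

Write $\langle A,B\rangle=\mathrm{Tr}(AB)$ and $\Gamma(A)=e^A/\mathrm{Tr}\,e^A$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The quantum relative entropy is $S(\rho\|\rho')=\langle\rho,\log\rho-\log\rho'\rangle$.

Alice and Bob choose density matrices $\rho$ on $\mathbb C^n$ and $\sigma$ on $\mathbb C^m$, where $n,m\ge2$. For a Hermitian payoff observable $R$, Bob pays Alice
$$u(\rho,\sigma)=\langle R,\rho\otimes\sigma\rangle=\langle\rho,\Phi(\sigma)\rangle .$$
We extend $u$ bilinearly to Hermitian matrices. An equilibrium is *fully mixed* if both states have full rank.

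The game is *locally diagonal* if $(V\otimes W)^\dagger R(V\otimes W)$ is diagonal for some unitaries $V,W$. These are the rotated classical games of [JPS22, Appendix E]. The *swap game* has $m=n$ and $u(\rho,\sigma)=\mathrm{Tr}(\rho\sigma)\in[0,1]$.

**Dynamics.** Put $\rho=\Gamma(A)$ and $\sigma=\Gamma(B)$. Quantum replicator dynamics are
$$\dot A=\Phi(\sigma),\qquad \dot B=-\Phi^\dagger(\rho), \tag{1}$$
with arbitrary Hermitian initial values. MMWU with step-size $\mu$ is the Euler scheme for (1).

### 2.2 Classical Game Theory

A *network game* has finitely many agents $i$, measurable action spaces $\Omega_i$, and bounded measurable payoffs $g_{ij}:\Omega_i\times\Omega_j\to\mathbb R$ for $i\neq j$. At a mixed profile $x$, action $\omega$ earns agent $i$
$$f_i(\omega;x)=\sum_{j\ne i}\int g_{ij}(\omega,\omega')\,dx^j(\omega').$$
The game is *zero-sum* if the agents' payoffs always add up to zero.

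A *replicator trajectory* is a curve of profiles, continuous in total variation, with
$$x^i(t)\propto\exp\Big(\int_0^t f_i(\cdot\,;x(s))\,ds\Big)\,x^i(0). \tag{2}$$
An MWU step multiplies $x^i$ by $e^{\mu f_i}$ and normalizes.

### 2.3 Laplace Transforms

For a compactly supported measure $\nu$ on a Euclidean space, let $\widehat\nu(A)=\int e^{\langle A,\omega\rangle}d\nu(\omega)$. This extends to an entire function and determines $\nu$. For positive $\nu$, let $\nu[A]$ be the probability measure proportional to $e^{\langle A,\cdot\rangle}\nu$. Its mean is
$$\mathrm m(\nu[A])=\nabla\log\widehat\nu(A).$$
Thus $\nu[A]$ is the strategy of an MWU learner with prior $\nu$, once each action $\omega$ has accumulated the score $\langle A,\omega\rangle$.

## 3 MMWU as Classical Multiplicative Weights

Let $\mathcal O_\lambda$ be the law of $U\mathrm{diag}(\lambda)U^\dagger$ for a Haar-random unitary $U$. Put $\delta=(n-1,\dots,1,0)$ and $\Delta(a)=\prod_{j<l}(a_j-a_l)$. We use two known facts.

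**Fact 1** (Harish-Chandra–Itzykson–Zuber [HC57, IZ80]). *If $A$ is normal with eigenvalues $a_j$, then*
$$\widehat{\mathcal O}_\lambda(A)=\frac{\Delta(\delta)\det(e^{a_j\lambda_l})}{\Delta(a)\Delta(\lambda)},$$
*extended by continuity. For a partition $\lambda$ with Schur polynomial $s_\lambda$, this gives Kirillov's character formula [Kir68]:*
$$\widehat{\mathcal O}_{\lambda+\delta}(A)=\widehat{\mathcal O}_\delta(A)\,\frac{s_\lambda(e^{a_1},\dots,e^{a_n})}{s_\lambda(1,\dots,1)}. \tag{3}$$

**Fact 2** (Szegő; see [Sim05, Chapters 2 and 6]). *Let $h$ be smooth, real and $2\pi$-periodic, with Fourier coefficients $h_j$. The eigenvalues $e^{\mathrm i\theta_j}$ of a Haar-random $d\times d$ unitary satisfy*
$$\mathbb E\exp\sum_{j=1}^d h(\theta_j)\le\exp\Big(d\,h_0+\sum_{j\ge1}j|h_j|^2\Big).$$

Indeed, the left side is a Toeplitz determinant. After division by $e^{dh_0}$ it is nondecreasing in $d$, and the strong Szegő theorem gives its limit.

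To a full-rank state $\rho$ we attach two probability distributions:
$$x^+_\rho=\mathcal O_{(n,\,n-2,\dots,0)}[\log\rho],\qquad x^-_\rho=\mathcal O_{(n-1,\,n-2,\dots,0)}[\log\rho].$$

**Theorem 1.** *For all full-rank states $\rho,\rho'$,*
$$\rho=\mathrm m(x^+_\rho)-\mathrm m(x^-_\rho),\qquad S(\rho\|\rho')=\mathrm{KL}(x^+_\rho\|x^+_{\rho'})-\mathrm{KL}(x^-_\rho\|x^-_{\rho'}).$$
*If $\rho'=\Gamma(\log\rho+\mu H)$ is an MMWU step, then $x^\pm_{\rho'}$ is obtained from $x^\pm_\rho$ by an MWU step with the same step-size and payoffs $\langle H,\omega\rangle$.*

*Proof.* Taking $\lambda=(1,0,\dots,0)$ in (3), the ratio of the transforms of the two priors is $\frac1n\mathrm{Tr}\,e^A$. Its logarithmic gradient is $\Gamma(A)$, which gives the first identity. For the second, apply
$$\mathrm{KL}(\nu[A]\,\|\,\nu[A'])=\langle A-A',\mathrm m(\nu[A])\rangle-\log\widehat\nu(A)+\log\widehat\nu(A')$$
to both priors with $A=\log\rho$ and $A'=\log\rho'$, and subtract. Finally, the trace is constant on each orbit, so adding a multiple of $\mathbb 1$ to $A$ does not change $\mathcal O_\lambda[A]$. This gives the last claim. ∎

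One would like to remove the minus sign and obtain $\rho$ as the mean action of a single learner. Give that learner a compactly supported prior $\nu$ on Hermitian matrices, and a step-size $\eta>0$ times that of MMWU. Call $(\nu,\eta)$ *$\epsilon$-accurate* if
$$\|\mathrm m(\nu[\eta A])-\Gamma(A)\|_1\le\epsilon\quad\text{for all Hermitian }A.$$
This says that the two algorithms stay $\epsilon$-close on every sequence of payoff matrices.

**Theorem 2.** *There are absolute constants $c>0$ and $\epsilon_0\in(0,1)$ such that, for all $n\ge3$ and $0<\epsilon<\epsilon_0$:*

1. *some prior on density matrices is $\epsilon$-accurate with $\eta=\lceil n(n-1)/\epsilon\rceil$;*
2. *every $\epsilon$-accurate pair has $\eta\ge c\,n^2/\epsilon$.*

The lower bound tests the learner on two independent random payoff matrices. A classical partition function obeys a Cauchy–Schwarz inequality in this test. The quantum one violates it by the gap in the Golden–Thompson inequality. Fact 2 shows that fluctuations cannot hide this gap unless $\eta$ is large. The proof is in Appendix B.

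## 4 Classical Models of Quantum Replicator Dynamics

In this section the game has a fully mixed equilibrium $(\rho^*,\sigma^*)$ with value $v$. Then $\Phi(\sigma^*)=v\mathbb 1$ and $\Phi^\dagger(\rho^*)=v\mathbb 1$. Take a shortest decomposition with Hermitian factors,
$$R=v\mathbb 1+\sum_{l=1}^kX_l\otimes Y_l .$$
We call $k$ the *rank* of the game and assume $k\ge1$. Both families of factors are linearly independent, so $\langle X_l,\rho^*\rangle=\langle Y_l,\sigma^*\rangle=0$.

The *leaf* through $(\Gamma(K),\Gamma(L))$ consists of the pairs
$$\rho_a=\Gamma(K+a\cdot X),\qquad\sigma_b=\Gamma(L+b\cdot Y),\qquad a,b\in\mathbb R^k.$$
Put $Z_A(a)=\mathrm{Tr}\,e^{K+a\cdot X}$ and $Z_B(b)=\mathrm{Tr}\,e^{L+b\cdot Y}$, and let $F=\log Z_A$ and $G=\log Z_B$. Each leaf is invariant, and on it (1) reads
$$\dot a=\nabla G(b),\qquad\dot b=-\nabla F(a). \tag{4}$$

Every nonzero $a\cdot X$ has eigenvalues of both signs. Hence $F$ is coercive with positive definite Hessian, and the same holds for $G$. After changing the base point and normalizing $K,L$, we may assume that $F$, $G$ and their gradients vanish at $0$.

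**Definition 1** (Classical model). A *classical model* of a leaf consists of a network game with two teams of agents $I_A,I_B$, and injective maps
$$\rho\mapsto(x^i_\rho)_{i\in I_A},\qquad\sigma\mapsto(y^j_\sigma)_{j\in I_B}$$
that send every trajectory of (1) in the leaf to a replicator trajectory.

The model has *stakes at most $s$* if, for each agent, the payoffs of all its actions at all encoded profiles lie in an interval of length $s$. It is *linear* if each action's payoff is affine in the opposing quantum state.

As in a local hidden-variable model, each team encodes only its own player's state. We do not require the classical and quantum payoffs to agree.

**Theorem 3.** *(a) Every leaf has a linear classical model with four agents and compact action spaces. The model is the same for all leaves. Its graph is a 4-cycle whose edges are alternately zero-sum and coordination games.*

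*(b) For the swap game, this model has stakes $n$. Every linear model of the swap game has stakes at least $n$, and every model has stakes at least $n/2$.*

*Proof of (a).* Take agents $A^\pm$ and $B^\pm$, with the distributions of Theorem 1 for $\rho$ and $\sigma$ respectively. For signs $e,e'$, the edge between $A^e$ and $B^{e'}$ pays
$$e'\,u(\omega,\omega')\ \text{ to }A^e,\qquad -e\,u(\omega,\omega')\ \text{ to }B^{e'}.$$
These payoffs are opposite if $e=e'$ and equal otherwise.

By Theorem 1 the encodings are injective. At an encoded profile, the actions of $A^e$ earn $\langle\omega,\Phi(\sigma)\rangle$ and those of $B^{e'}$ earn $-\langle\omega',\Phi^\dagger(\rho)\rangle$. Integrating (1) now gives (2). ∎

This construction does not use the equilibrium, and it sends MMWU to MWU for every step-size schedule. The conserved quantity of [JPS22] becomes a signed sum of four classical divergences. Part (b) is proved in Appendix C.5.

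### 4.1 Zero-Sum Models

The classical recurrence theorems of [PS14, MPP18] concern zero-sum games with finitely many actions. Our model has neither property. The next theorem explains why.

**Theorem 4.** *In a quantum zero-sum game with a fully mixed equilibrium:*

*(a) Some leaf has a zero-sum classical model if and only if the game is locally diagonal.*

*(b) If $k=1$, every leaf has a zero-sum model with two agents.*

*(c) If the game is locally diagonal and $k=n-1\ge3$, there is a nonempty open set of initial states whose leaves have no zero-sum model.*

*(d) A leaf has a model with finite action sets, zero-sum or not, if and only if the states $\rho_a$ commute with one another and so do the states $\sigma_b$.*

The proof rests on four lemmas, which are proved in Appendix C. We write $x_a^i$ for $x^i_{\rho_a}$, and $f_i(a,b)$ for agent $i$'s payoff function at the encoded profile.

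**Rigidity.** Although Definition 1 allows arbitrary encodings, the dynamics force them to be exponential families.

**Lemma 1.** *In any classical model there are bounded $\mathbb R^k$-valued functions $\phi_i$ for $i\in I_A$ and $\psi_j$ for $j\in I_B$, centered under $x_0^i$ and $y_0^j$, such that*
$$x^i_a\propto e^{a\cdot\phi_i}x^i_0,\qquad f_i(a,b)\equiv\phi_i\cdot\nabla G(b),$$
$$y^j_b\propto e^{b\cdot\psi_j}y^j_0,\qquad f_j(a,b)\equiv-\psi_j\cdot\nabla F(a).$$
*Here $\equiv$ means equality almost everywhere, up to a term independent of the action. Both $\sum_i\mathrm{Cov}(\phi_i)$ and $\sum_j\mathrm{Cov}(\psi_j)$ are positive definite.*

Let $\nu_i$ be the law of $\phi_i$ under $x^i_0$, and put $P=\prod_{i\in I_A}\widehat\nu_i$.

**Lemma 2.** *We have $P\,\nabla Z_A=Q\,Z_A$ on $\mathbb C^k$, where $Q$ is the Laplace transform of a compactly supported vector measure. If all action sets are finite, this measure is finitely supported.*

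**Positivity.** The zero-sum condition turns rigidity into an exact criterion.

**Lemma 3.** *A leaf has a zero-sum model if and only if, for some integer $p\ge1$, both $Z_A^p$ and $Z_B^p$ are Laplace transforms of compactly supported positive measures. Two agents then suffice.*

**Lemma 4.** *If some $Z_A^p$ is such a transform, then $X_1,\dots,X_k$ commute.*

*Proof of Theorem 4(a) and (b).* Suppose a leaf has a zero-sum model. By Lemmas 3 and 4 the $X_l$ commute, and by symmetry so do the $Y_l$. Hence $R$ is locally diagonal.

Conversely, if $R$ is diagonal, then all $X_l,Y_l$ are diagonal. The leaf through the maximally mixed states consists of diagonal states, whose entries follow classical zero-sum replicator dynamics.

For (b), Stahl's theorem [Sta13], formerly the Bessis–Moussa–Villani conjecture, states that for Hermitian $K,X$ the function $t\mapsto\mathrm{Tr}\,e^{K+tX}$ is the Laplace transform of a positive measure on $[\lambda_{\min}(X),\lambda_{\max}(X)]$. Lemma 3 therefore applies with $p=1$. ∎

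Parts (c) and (d) are proved in Appendix C.6.

## 5 Examples

**One qubit.** For $n=2$, both action spaces in Theorem 1 are Bloch spheres. Suppose $A$ has Pauli coefficients $a\in\mathbb R^3$, and put $r=|a|$. The two agents have densities proportional to $e^{2a\cdot w}$ and $e^{a\cdot w}$ on the unit sphere. The first identity of Theorem 1 becomes the familiar relation
$$\tanh r=2\Big(\coth 2r-\frac1{2r}\Big)-\Big(\coth r-\frac1r\Big).$$
A locally diagonal qubit game has rank at most one. Thus a qubit game covered by Theorem 4 has a zero-sum model exactly when $k=1$, whatever the leaf.

**Quantum Matching Pennies.** Here $k=1$ and $X=Y=\mathrm{diag}(1,-1)$. Let $\kappa$ be the modulus of the off-diagonal entry of $\log\rho(0)$. Up to normalization, the known $2\times2$ case of Stahl's theorem reads
$$Z_A(a)=2\cosh\sqrt{\kappa^2+a^2}=e^a+e^{-a}+\kappa\int_{-1}^1e^{as}\,\frac{I_1(\kappa\sqrt{1-s^2})}{\sqrt{1-s^2}}\,ds,$$
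where $I_1$ is the modified Bessel function. The Bloch-sphere orbits plotted in [JPS22] are therefore encoded by replicator orbits of the classical game with payoff $ss'$ on $[-1,1]^2$. Coherence appears as prior mass on the actions between heads and tails.

## 6 Conclusion

Quantum replicator dynamics always have an exact classical description. For non-commuting payoff observables, that description needs infinitely many actions and cannot be zero-sum. In particular, the recurrence theorem of [JPS22] cannot be obtained in general by encoding the players in a classical zero-sum network. Three questions remain:

- Which leaves of a locally diagonal game of rank at least two satisfy the criterion of Lemma 3?
- Does the bound $n$ in Theorem 3(b) also hold for nonlinear models?
- What is the exact dependence on $\epsilon$ in Theorem 2 when $n=2$?

## References

- [Gau78] M. Gaudin. Sur la transformée de Laplace de tr $e^{-A}$ considérée comme fonction de la diagonale de $A$. *Ann. Inst. H. Poincaré A* 28, 1978.
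- [HC57] Harish-Chandra. Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 1957.
- [HEK18] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT 2018.
- [IZ80] C. Itzykson, J.-B. Zuber. The planar approximation II. *J. Math. Phys.* 21, 1980.
- [JPS22] R. Jain, G. Piliouras, R. Sim. Matrix multiplicative weights updates in quantum zero-sum games: conservation laws & recurrence. arXiv:2211.01681.
- [JW09] R. Jain, J. Watrous. Parallel approximation of non-interactive zero-sum quantum games. CCC 2009.
- [Kir68] A. Kirillov. The characters of unitary representations of Lie groups. *Funct. Anal. Appl.* 2, 1968.
- [KW01] M. Keyl, R. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.
- [LMB23] K. Lotidis, P. Mertikopoulos, N. Bambos. Learning in quantum games. arXiv:2302.02333.
- [LMV21] J. Leake, C. McSwiggen, N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. arXiv:2011.05417.
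- [MPP18] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA 2018.
- [MT52] T. Motzkin, O. Taussky. Pairs of matrices with property L. *Trans. AMS* 73, 1952.
- [NBP20] S. Nagarajan, D. Balduzzi, G. Piliouras. From chaos to order: symmetry and conservation laws in game dynamics. ICML 2020.
- [NS09] M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 2009.
- [PS14] G. Piliouras, J. Shamma. Optimization despite chaos. SODA 2014.
- [Sch26] L. Schmitt. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547.
- [Sim05] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1.* AMS, 2005.
- [Sta13] H. Stahl. Proof of the BMV conjecture. *Acta Math.* 211, 2013.
- [SW18] R. Schwonnek, R. Werner. Wigner distributions for $n$ arbitrary operators. arXiv:1802.08342.
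- [TRW05] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR* 6, 2005.

## Appendix A: Additional Related Work

**Online learning and games.** Mirror descent is the mean of an exponential weights learner when its dual potential is a log-Laplace transform [HEK18]. Theorem 2 measures how far MMWU is from this class. Conservation laws on networks that mix zero-sum and coordination games appear in [NBP20].

**Orbital measures and relative entropy.** Exponential densities on unitary orbits are used for quantum inference in [LMV21]. The weights in Appendix B.1 are the Schur–Weyl weights of spectrum estimation [KW01]. The constructions of [NS09, Sch26] express $S(\rho\|\rho')$ as one classical divergence, between distributions that depend on both states. In Theorem 1, each distribution depends on one state only.

**Positivity.** Schwonnek and Werner [SW18] show that the joint Wigner distribution of matrices in a full-rank state is positive only if the matrices commute. This covers Lemma 4 when $K=0$ and $p=1$. The signed measure on the simplex used in Appendix C.4 goes back to Gaudin [Gau78]. Our application requires arbitrary $K$ and all convolution powers.

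## Appendix B: Proofs from Section 3

### B.1 Proof of Theorem 2, upper bound

Let $N=\eta-\binom n2$. Expand $(z_1+\dots+z_n)^N=\sum_\lambda d_\lambda s_\lambda(z)$ over partitions of $N$ with at most $n$ parts. The coefficients $d_\lambda$ count standard tableaux and are nonnegative. Hence
$$\xi=\sum_\lambda n^{-N}d_\lambda\, s_\lambda(1,\dots,1)\,\mathcal O_{\lambda+\delta}$$
is a probability measure on positive semidefinite matrices of trace $\eta$. By (3),
$$\widehat\xi(A)=\widehat{\mathcal O}_\delta(A)\,\big(\tfrac1n\mathrm{Tr}\,e^A\big)^N.$$
Let $\nu$ be the image of $\xi$ under $\omega\mapsto\omega/\eta$. Taking logarithmic gradients gives
$$\mathrm m(\nu[\eta A])-\Gamma(A)=\frac1\eta\Big(\mathrm m(\mathcal O_\delta[A])-\tbinom n2\Gamma(A)\Big).$$
Both matrices in parentheses are positive semidefinite with trace $\binom n2$. The error is therefore at most $n(n-1)/\eta\le\epsilon$. ∎

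### B.2 Proof of Theorem 2, lower bound

Let $d=\lfloor(n-1)/2\rfloor\ge n/4$ and $r=n-2d\in\{1,2\}$. Fix $w>0$, to be chosen below. For Hermitian $H$ on $\mathbb C^{2d}$, put
$$A(H)=\Big(H+\log\frac w{2d}\cdot\mathbb 1_{2d}\Big)\oplus\Big(\log\frac1r\cdot\mathbb 1_r\Big).$$
With $\mathrm{tr}=\frac1{2d}\mathrm{Tr}$, define
$$f(H)=\log\mathrm{Tr}\,e^{A(H)}=\log(1+w\,\mathrm{tr}\,e^H),\qquad g(H)=\tfrac1\eta\log\widehat\nu(\eta A(H)).$$
By accuracy, $g-f$ is $\epsilon$-Lipschitz in operator norm.

**The classical inequality.** Let $U,V$ be independent Haar-random $d\times d$ unitaries, and set
$$H_U=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix},\qquad H_*=(\log\cosh1)\,\mathbb 1_{2d}.$$
Apply Cauchy–Schwarz, for the measure $e^{\eta\langle A(0),\omega\rangle}d\nu(\omega)$, to the functions $e^{\eta\langle H_*\oplus0,\omega\rangle}$ and $\mathbb E_Ue^{\eta\langle H_U\oplus0,\omega\rangle}$. This gives
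$$\big(\mathbb E\,e^{\eta g(H_*+H_U)}\big)^2\le e^{\eta g(2H_*)}\;\mathbb E\,e^{\eta g(H_U+H_V)}. \tag{5}$$
All three arguments have norm at most $2$. At each of them, $g-f$ is within $2\epsilon$ of its value at $0$. Hence (5) remains true with $f$ in place of $g$, after multiplying its right side by $e^{8\eta\epsilon}$.

**The quantum values.** Put $\beta=\cosh^21$. Then $\mathrm{tr}\,e^{2H_*}=\mathrm{tr}\,e^{H_*+H_U}=\beta$.

Let $e^{\mathrm i\theta_j}$ be the eigenvalues of the Haar-random unitary $U^\dagger V$. The eigenvalues of $H_U+H_V$ are $\pm|1+e^{\mathrm i\theta_j}|$, so
$$T:=\mathrm{tr}\,e^{H_U+H_V}=\frac1d\sum_{j=1}^dh(\theta_j),\qquad h(\theta)=\cosh\big(2\cos\tfrac\theta2\big).$$
The function $h$ is smooth, nonconstant and $2\pi$-periodic. Thus $\zeta=\sum_{j\ge1}j|h_j|^2$ is finite and positive.

The function $\cosh(2\sqrt x)$ is strictly convex on $[0,1]$, and $\cos^2(\theta/2)$ has mean $1/2$. It follows that $h_0<(1+\cosh2)/2=\beta$. Put $\gamma=\beta-h_0>0$.

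**Comparison.** Let $q=w/(1+w\beta)$, which can take any value in $(0,1/\beta)$. The version of (5) for $f$, followed by Fact 2, gives
$$e^{-8\eta\epsilon}\le\mathbb E\Big(\frac{1+wT}{1+w\beta}\Big)^{\eta}\le\mathbb E\,e^{\eta q(T-\beta)}\le\exp\Big(-\eta q\gamma+\frac{\eta^2q^2\zeta}{d^2}\Big).$$
For $\epsilon<\epsilon_0:=\gamma/(16\beta)$, choose $q=16\epsilon/\gamma$. Then $8\epsilon\le\eta q^2\zeta/d^2$, and so
$$\eta\ge\frac{\gamma^2d^2}{32\,\zeta\,\epsilon}\ge\frac{\gamma^2}{512\,\zeta}\cdot\frac{n^2}\epsilon.\qquad∎$$

## Appendix C: Proofs from Section 4

### C.1 Proof of Lemma 1

**Continuity.** Let $(a(t),b(t))$ solve (4) from $(a,b)$. The function
$$V(t,a,b)=\frac{a(t)-a}t=\int_0^1\nabla G(b(st))\,ds$$
is smooth and equals $\nabla G(b)$ at $t=0$. Fix $a_0$. Since $\nabla G(0)=0$ and $\nabla^2G(0)$ is invertible, the implicit function theorem gives $c>0$ such that $V(t,a,b)=z$ has a solution $b$ whenever $|t|,|a-a_0|,|z|\le c$.

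Thus, for $a,a'$ near $a_0$, some trajectory takes Alice from $a$ to $a'$ in time $|a'-a|/c$. Payoffs are bounded, so (2) shows that $x^i_a$ and $x^i_{a'}$ are equivalent, with
$$\|\log(dx^i_{a'}/dx^i_a)\|_\infty=O(|a'-a|).$$
By connectedness, all the $x_a^i$ are equivalent, and $\ell(a)=\log(dx^i_a/dx^i_0)$ is a locally Lipschitz map into $L^\infty(x_0^i)/\mathbb R$. The same holds for Bob's agents. In particular, each $f_i(a,b)$ depends continuously on $(a,b)$ in the supremum norm.

**Linearity.** By (2), $(\ell(a(t))-\ell(a))/t\to f_i(a,b)$ in this quotient space as $t\to0$. Since $a(t)=a+t\nabla G(b)+O(t^2)$ and $\ell$ is locally Lipschitz, the limit is the derivative of $\ell$ in the direction $\nabla G(b)$. These directions span $\mathbb R^k$, and the derivatives are continuous in $a$. Hence $\ell$ is $C^1$, and
$$D\ell(a)\,\nabla G(b)\equiv f_i(a,b).$$
Taking $b=0$ gives $f_i(a,0)\equiv0$. In a network game, $f_i(a,b)-f_i(a,0)$ does not depend on $a$. Therefore $D\ell$ is constant, and we take $\phi_i$ to be its centered representative.

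If $a\cdot\phi_i=0$ almost everywhere for all $i\in I_A$, then $x_a=x_0$, and injectivity gives $a=0$. This proves positive definiteness. Bob's team is treated in the same way. ∎

### C.2 Proof of Lemma 2

Multiply $f_j(a,0)\equiv-\psi_j\cdot\nabla F(a)$ by $\psi_j$, integrate against $y_0^j$, and sum over $j\in I_B$. Inverting $\sum_j\mathrm{Cov}(\psi_j)$ and using the definition of $f_j$, we obtain
$$\nabla F(a)=c_0+\sum_{i\in I_A}\int\gamma_i\,dx^i_a=c_0+\sum_{i\in I_A}\frac{\int\gamma_i\,e^{a\cdot\phi_i}\,dx_0^i}{\widehat\nu_i(a)}$$
for a constant vector $c_0$ and bounded vector functions $\gamma_i$. Thus $Q=P\,\nabla F$ has the stated form. The identity extends to $\mathbb C^k$ by analyticity. ∎

### C.3 Proof of Lemma 3

**Sufficiency.** Suppose $Z_A^p=\widehat\xi$ and $Z_B^p=\widehat{\xi'}$. Use the two supports as action spaces, with zero-sum payoff $\omega\cdot\omega'/p$. The encodings $\xi[a]$ and $\xi'[b]$ have means $p\nabla F(a)$ and $p\nabla G(b)$. They are therefore injective, and (4) implies (2).

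**Necessity.** Let $E(a,b)=0$ be the total expected payoff of all agents, and consider
$$E(a,b)-E(a,0)-E(0,b)+E(0,0).$$
An agent $i\in I_A$ contributes the integral of $f_i(0,b)-f_i(0,0)$ against $x^i_a-x^i_0$. By Lemma 1, this equals $\nabla\log\widehat\nu_i(a)\cdot\nabla G(b)$. Write $\Lambda_A=\log P$, and define $\Lambda_B$ likewise for Bob. Summing over both teams gives
$$\nabla\Lambda_A(a)\cdot\nabla G(b)=\nabla F(a)\cdot\nabla\Lambda_B(b).$$
Differentiating in $b$ at $0$ yields $\nabla\Lambda_A=M\nabla F$ for a constant matrix $M$.

Choose linear coordinates in which $\nabla^2F(0)$ is the identity and $\nabla^2\Lambda_A(0)$ is diagonal. Then $M=\mathrm{diag}(\eta_1,\dots,\eta_k)$, and $\eta_l>0$ by Lemma 1. Symmetry of $\nabla^2\Lambda_A$ gives $(\eta_l-\eta_{l'})\,\partial_l\partial_{l'}F=0$. Let $a_\eta$ be the component of $a$ in the $\eta$-eigenspace of $M$. We obtain
$$F(a)=\sum_\eta F(a_\eta),\qquad\Lambda_A(a_\eta)=\eta F(a_\eta).$$

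Each eigenvalue $\eta$ is rational. To see this, take $\theta\ne0$ in its eigenspace. The entire function $z(t)=Z_A(t\theta)$ has exponential type. It has a complex zero, since otherwise Hadamard's theorem would make $F(t\theta)$ affine. The logarithmic derivative of $P(t\theta)$ equals $\eta z'/z$. Comparing residues at that zero expresses $\eta$ as a ratio of integers.

Choose an integer $p\ge1$ such that every $p/\eta$ is an integer. Then
$$Z_A(a)^p=\prod_\eta P(a_\eta)^{p/\eta}$$
is the transform of a convolution of compactly supported positive measures. The same argument applies to $Z_B$, and a common multiple of the two exponents works for both. ∎

### C.4 Proof of Lemma 4

**A path expansion.** The Dyson series gives
$$\mathrm{Tr}\,e^{K+\mathrm{diag}(z)}=\sum_{r\ge0}\ \sum_{j_0,\dots,j_r:\,j_r=j_0}K_{j_0j_1}\cdots K_{j_{r-1}j_r}\int e^{s_0z_{j_0}+\dots+s_rz_{j_r}}\,ds .$$
The integral is over $s_q\ge0$ with $\sum_q s_q=1$, a set of volume $1/r!$. Hence the left side is the Laplace transform of a finite signed measure $\chi_K$ on the probability simplex in $\mathbb R^n$. It has three properties:

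- The vertex $e_j$ has mass $e^{K_{jj}}$.
- The walks that visit exactly an index set $J$ contribute an absolutely continuous measure on the relatively open face $J$.
- The closed face $J$ has mass $\mathrm{Tr}\,e^{K_J}$, where $K_J$ is the principal submatrix.

Given a Hermitian $X$, choose an eigenbasis that also diagonalizes the compression of $K$ to each eigenspace of $X$. Every nonconstant walk of nonzero weight then visits two different eigenvalues. Consequently, $t\mapsto\mathrm{Tr}\,e^{K+tX}$ is the transform of
$$\sum_je^{K_{jj}}\,\delta_{X_{jj}}+(\text{an absolutely continuous measure}), \tag{6}$$
where $\delta_x$ denotes the unit mass at $x$.

**Commutativity.** It suffices to treat $X_1$ and $X_2$. Set the other coordinates of $a$ to zero, so that $Z_A^p=\widehat\xi$ for a positive measure $\xi$ on $\mathbb R^2$.

For $s\in\mathbb R$, the image of $\xi$ under $(\alpha,\beta)\mapsto\alpha+s\beta$ is the $p$-th convolution power of (6), with $X=X_1+sX_2$. It has an atom at $p\lambda$ for every eigenvalue $\lambda$ of $X$. Thus $\xi$ gives positive mass to the line $\alpha+s\beta=p\lambda$.

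The nonatomic part of $\xi$ gives positive mass to at most countably many lines. So, outside a countable set of $s$, each eigenvalue of $X_1+sX_2$ equals $(\alpha+s\beta)/p$ for one of the countably many atoms $(\alpha,\beta)$.

By Rellich's theorem, the eigenvalues can be labelled as real-analytic functions of $s$. Each agrees with one affine function on an uncountable set, and is therefore affine. The Motzkin–Taussky theorem [MT52] states that Hermitian matrices $X_1,X_2$ commute if the eigenvalues of $X_1+sX_2$ are affine functions of $s$. ∎

### C.5 Proof of Theorem 3(b)

In our model of the swap game, Alice's agents earn $\langle\omega,\sigma\rangle\in[0,n]$, and Bob's earn values in $[-n,0]$. So the stakes are at most $n$.

For the lower bounds, take $X_l=Y_l$ to be an orthonormal basis of the traceless Hermitian matrices, and identify this space with $\mathbb R^k$. There is a single leaf, and $\nabla G=\sigma-\mathbb 1/n$. For complex traceless $A$, Lemma 2 reads
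$$P(A)\Big(e^A-\frac{\mathrm{Tr}\,e^A}n\mathbb 1\Big)=Q(A)\,\mathrm{Tr}\,e^A .$$
Hence $P$ vanishes wherever $\mathrm{Tr}\,e^A$ does. In particular, it vanishes at every unitary conjugate of
$$A_0=\frac{2\pi\mathrm i}n\,\mathrm{diag}\Big(\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2\Big).$$
The functions $U\mapsto\widehat\nu_i(UA_0U^\dagger)$ are real-analytic on the connected unitary group, and their product is zero. One of them therefore vanishes identically. Fix that agent $i$.

Translating $\nu_i$ by a Hermitian matrix $C$ multiplies its transform by an exponential, so the vanishing persists. Average over $U$ and apply Fact 1. The eigenvalues of $A_0$ are equally spaced, so the determinant is of Vandermonde type, and we get
$$0=\int\prod_{j<l}\operatorname{sinc}\Big(\frac\pi n\big(\lambda_j(\phi+C)-\lambda_l(\phi+C)\big)\Big)\,d\nu_i(\phi),\qquad\operatorname{sinc}x=\frac{\sin x}x.$$
Since sinc is positive on $(-\pi,\pi)$, for every $C$ there is $\phi\in\operatorname{supp}\nu_i$ with
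$$\lambda_{\max}(\phi+C)-\lambda_{\min}(\phi+C)\ge n. \tag{7}$$

Suppose the stakes are at most $s$, and fix $\rho$. By Lemma 1, $f_i=\langle\phi_i,\sigma\rangle+c(\sigma)$ almost everywhere, where $c(\sigma)=\int f_i\,dx_0^i$. Thus $|\langle\phi-\phi',\sigma\rangle|\le s$ for all $\phi,\phi'\in\operatorname{supp}\nu_i$ and all full-rank $\sigma$. This means $\|\phi-\phi'\|\le s$. Taking $C=-\phi'$ in (7) gives $n\le2s$.

If the model is linear, then $c(\sigma)=\langle C,\sigma\rangle$ for some Hermitian $C$. For every $\phi$ in the support, the spectrum of $\phi+C$ then lies in an interval of length $s$. Now (7) gives $n\le s$. ∎

### C.6 Proof of Theorem 4(c) and (d)

**(c)** Work in bases where $R$ is diagonal. The criterion of Lemma 3 does not depend on the base point of the leaf, so we may take any $K$ with $\Gamma(K)=\rho(0)$.

The matrices $\mathbb 1,X_1,\dots,X_{n-1}$ span the real diagonal matrices. Hence $Z_A$ is the transform of the image of $\chi_K$ under an injective affine map of the simplex. A zero-sum model would therefore imply $\chi_K^{*p}\ge0$ for some $p$.

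Let $T$ be the open face $\{1,2,3\}$. Under $|\chi_K|$, the fourth coordinate has atoms only at $0$ and $1$. Up to a null set, a sum of $p$ points thus lies in $(p-1)e_4+T$ exactly when one point lies in $T$ and the others equal $e_4$. Therefore
$$\chi_K^{*p}\big((p-1)e_4+T\big)=p\,e^{(p-1)K_{44}}\,\chi_K(T).$$
By inclusion–exclusion,
$$\chi_K(T)=\sum_{\emptyset\ne J\subseteq\{1,2,3\}}(-1)^{3-|J|}\,\mathrm{Tr}\,e^{K_J},$$
which is continuous in $K$. If $K_{\{1,2,3\}}$ has zero diagonal and all other entries $-1$, this equals
$$(e^{-2}+2e)-3(e+e^{-1})+3=-e(1-e^{-1})^3<0 .$$
So on a neighbourhood of such a $K$, no convolution power of $\chi_K$ is positive.

**(d)** If each player's states commute, then $K,X_1,\dots,X_k$ are simultaneously diagonalizable, and so are $L,Y_1,\dots,Y_k$. The diagonal entries give a finite model.

Conversely, suppose a finite model exists. Fix $a,\theta\in\mathbb R^k$, and put $K'=K+a\cdot X$ and $z(t)=\mathrm{Tr}\,e^{K'+t\,\theta\cdot X}$. Lemma 2 gives
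$$P_1z'=Q_1z,$$
where $P_1>0$ and $Q_1$ are transforms of finitely supported measures on $\mathbb R$.

Let $z_0>0$ be the transform of the atomic part of (6), for the pair $K'$ and $\theta\cdot X$. Convolution with a finitely supported measure preserves both atomic and absolutely continuous measures. Taking atomic parts therefore gives $P_1z_0'=Q_1z_0$. It follows that $z/z_0$ is constant on $\mathbb R$, and comparing atoms shows that $z=z_0$.

At $t=0$ this says $\mathrm{Tr}\,e^{K'}=\sum_je^{K'_{jj}}$. By Jensen's inequality, $(e^{K'})_{jj}\ge e^{K'_{jj}}$, with equality only if the $j$-th basis vector is an eigenvector of $K'$. Hence $K'$ is diagonal in an eigenbasis of $\theta\cdot X$.

We have shown that $[K+a\cdot X,\ \theta\cdot X]=0$ for all $a$ and $\theta$. So the states $\rho_a$ commute with one another. The same argument applies to Bob. ∎
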